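\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathrsfs}
\usepackage{algorithm, algorithmicx, algpseudocode}
\usepackage{cite}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp convergence conditions for the modified memoryless spectral-scaling Broyden family on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the modified memoryless spectral-scaling Broyden family converges globally.
For a Broyden parameter $\phi$ and a Kou--Dai parameter $\xi$, Sakai and Iiduka proved convergence on Riemannian manifolds when $\xi<1$, $\phi(1+\xi)^2<4$, and the curvature of the secant pairs is kept above a positive constant.
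We enlarge the parameter region to $\phi(1-\xi)\leq 4$ and replace the constant by any bounded sequence of thresholds $\nu_k\geq0$ with $\sum_k\nu_k=\infty$.
When $\xi<1$ and $\phi(1-\xi)<4$, this holds under the Wolfe conditions with a general transport map.
We also show that neither condition can be relaxed.
For fixed $\phi>0$ and strong Wolfe steps in Euclidean space, the method converges for every smooth function that is bounded below and has a Lipschitz gradient if and only if $\phi(1-\xi)\leq4$ and $\sum_k\nu_k=\infty$.
For a constant threshold $\nu$, we prove matching upper and lower iteration bounds of order $L^2\Delta/(\nu\varepsilon^2)$, where $L$ is the Lipschitz constant, $\Delta$ is the initial optimality gap, and $\varepsilon$ is the gradient tolerance.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Eigenvalue computation, joint diagonalization, and low-rank completion can all be posed as smooth minimization problems on Riemannian manifolds \cite{absil,vandereycken}.
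These problems are usually nonconvex and often large, so they call for methods that store little and whose convergence does not depend on convexity.

In Euclidean space, the memoryless quasi-Newton methods of Shanno \cite{shanno} meet the first requirement: they apply a single secant update to the identity and store only a few vectors.
Kou and Dai \cite{kou} weighted one term of the memoryless BFGS direction by a parameter $\xi$.
Nakayama, Narushima, and Yabe \cite{nny} studied the memoryless version of the spectral-scaling Broyden family, whose members are indexed by a parameter $\phi$, and Nakayama \cite{nakayama} combined the two parameters.

On Riemannian manifolds, Narushima et al.\ \cite{narushima} proved global convergence for $\xi=1$.
Sakai and Iiduka \cite{sakai} treated $\xi<1$ and allowed the general transport maps of Sato \cite{sato}, which include inverse retractions \cite{zhu}.
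For constant parameters, their main theorem \cite[Theorem 2]{sakai} requires $\phi(1+\xi)^2<4$ and states that the gradients $g_k$ satisfy $\liminf_k\norm{g_k}=0$.
Both papers regularize the secant pair $(s_k,z_k)$ so that its curvature $m_k=\ip{s_k}{z_k}/\norm{s_k}^2$ stays above a positive constant.

Some safeguard is needed on nonconvex problems, as the examples of Powell \cite{powell84} and Dai \cite{dai} show.
Recently, Diao \cite{diao} constructed, for arbitrary Wolfe constants, a function on which a class of methods containing unregularized memoryless BFGS fails.
The function is bounded below and has a Lipschitz gradient.
On the positive side, Li and Fukushima \cite{li} and Mannel \cite{mannel} used safeguards proportional to a power of the gradient norm for BFGS and L-BFGS, respectively.
Leggio and Scuppa \cite{leggio} obtained $O(\varepsilon^{-2})$ complexity for a Riemannian method built on memoryless BFGS by restarting whenever the direction is not gradient-related.
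All of these safeguards keep a uniform strength as long as the gradient stays away from zero.
They therefore leave open how much regularization is really needed.

In this paper, we answer this question for the family of \cite{sakai} and find its exact parameter region.
Our contributions are as follows.
\begin{enumerate}
\item We replace $\phi(1+\xi)^2<4$ by $\phi(1-\xi)\leq4$.
For $\xi=0.8$, a value used in the experiments of \cite{sakai}, the limit on $\phi$ rises from about $1.23$ to $20$.
Under the curvature bound of \cite{sakai}, we obtain $\sum_k\norm{g_k}^2<\infty$ without assuming bounded gradients (Theorem \ref{thm:main}(i)).
\item We show that regularization thresholds $\nu_k\geq0$ with $\sum_k\nu_k=\infty$ suffice (Theorem \ref{thm:main}(ii) and Corollary \ref{cor:algorithm}).
One may take $\nu_k=1/(k+1)$, or let $\nu_k$ be a positive constant on an arbitrarily sparse infinite set and zero elsewhere.
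Zoutendijk's argument leads only to the more restrictive condition $\sum_k\nu_k^2=\infty$.
\item We prove that, for $\phi>0$, both conditions are necessary, already in $\mathbb{R}^2$ (Theorem \ref{thm:iff}).
\item For a constant threshold $\nu$, we prove that the worst-case number of iterations is of order $\nu^{-1}\varepsilon^{-2}$ (Theorem \ref{thm:complexity}).
Tracking the constants in the proof of \cite[Theorem 2]{sakai} gives $O(\nu^{-4}\varepsilon^{-2})$.
\end{enumerate}
On the boundary of the region, that is, for $\xi=1$ or $\phi(1-\xi)=4$, we need either uniform bounds on the curvature and the scaling or a condition of strong Wolfe type.
Table \ref{tab:results} compares our results with the closest earlier ones.
A non-summability condition of similar form is classical for Hessian approximations in trust-region methods \cite{toint}.

Section \ref{sec:preliminaries} fixes the notation, and Section \ref{sec:method} describes the method.
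Section \ref{sec:analysis} proves the convergence theorem.
Section \ref{sec:lower} constructs the counterexamples and lower bounds.
Section \ref{sec:conclusion} summarizes the results and their limits.

\begin{table}[htbp]
\caption{Earlier results and ours, for constant $\phi>0$ and $\xi\in[0,1]$.\label{tab:results}}
\centering\small
\begin{tabular}{llll}
\toprule
 & parameters & thresholds & result\\
\midrule
Narushima et al.\ \cite{narushima} & $\xi=1$ & $\inf_k\nu_k>0$ & convergence\\
Sakai--Iiduka \cite{sakai} & $\xi<1$, $\phi(1+\xi)^2<4$ & $\inf_k\nu_k>0$ & convergence\\
Diao \cite{diao} & $\xi=1$ or $\phi=1$ & $\nu_k=0$ & failure\\
\midrule
this work & $\phi(1-\xi)\leq4$ & $\sum_k\nu_k=\infty$ & convergence\\
 & \multicolumn{2}{l}{all other cases} & failure\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical preliminaries}\label{sec:preliminaries}
Let $M$ be a Riemannian manifold and $f:M\to\mathbb{R}$ a smooth function.
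We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm on each tangent space $T_xM$, omitting the base point, and we put $s^\flat z:=\ip{s}{z}$.
We fix a retraction, that is, a smooth map $R:TM\to M$ whose restrictions $R_x$ to $T_xM$ satisfy $R_x(0_x)=x$ and $\mathrm{D}R_x(0_x)=\mathrm{id}$.
The iterations considered here have the form
\begin{align}\label{eq:iterative}
x_{k+1}=R_{x_k}(\alpha_k\eta_k),\qquad \alpha_k>0,\quad \eta_k\in T_{x_k}M.
\end{align}
We set $g_k:=\mathrm{grad}f(x_k)$ and $\Delta:=f(x_0)-\inf f$.

Tangent vectors are moved by maps $\mathscr{T}^{(k)}:T_{x_k}M\to T_{x_{k+1}}M$, which need not be linear.
The following assumption is due to Sato \cite{sato} and is equivalent to \cite[Assumption 1]{sakai}.

\begin{assumption}\label{asm:map}
There is $C\geq0$ such that, for all $k$,
\begin{align*}
\norm{\mathscr{T}^{(k)}(\eta_k)-\mathrm{D}R_{x_k}(\alpha_k\eta_k)[\eta_k]}\leq C(\alpha_k+\alpha_k^2)\norm{\eta_k}^2.
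\end{align*}
\end{assumption}

Given $0<c_1<c_2<1$, the Wolfe conditions are
\begin{align}
f(x_{k+1})&\leq f(x_k)+c_1\alpha_k\ip{g_k}{\eta_k},\label{eq:armijo}\\
\ip{g_{k+1}}{\mathscr{T}^{(k)}(\eta_k)}&\geq c_2\ip{g_k}{\eta_k}.\label{eq:wolfe}
\end{align}
The strong Wolfe conditions require, in addition,
$\lvert\ip{g_{k+1}}{\mathscr{T}^{(k)}(\eta_k)}\rvert\leq c_2\lvert\ip{g_k}{\eta_k}\rvert$.
As in \cite{sakai}, we assume that the line search returns such a step along each descent direction; see \cite{sato} on the question of existence.
We also assume $g_k\neq0$ for all $k$.
If the method stops at a stationary point, our estimates hold up to the last nonzero gradient.

For a descent direction $\eta_k$, define the positive numbers
\begin{align}\label{eq:dhz}
d_k:=-\alpha_k\ip{g_k}{\eta_k},\qquad
h_k:=\frac{-\ip{g_k}{\eta_k}}{\alpha_k\norm{\eta_k}^2},\qquad
\zeta_k:=\frac{-\ip{g_k}{\eta_k}}{\norm{\eta_k}}.
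\end{align}
Here $d_k$ is the decrease predicted by the linear model, $h_k$ is the curvature of the one-dimensional quadratic for which the step would be exact, and $\zeta_k$ is the slope along the search direction.
The definitions and \eqref{eq:armijo} give
\begin{align}\label{eq:basic}
\zeta_k^2=d_kh_k,\qquad \sum_{k}d_k\leq\frac{\Delta}{c_1}.
\end{align}

\section{Memoryless spectral-scaling Broyden family}\label{sec:method}
\subsection{The modified family on Riemannian manifolds}
Let $s_k:=\mathscr{T}^{(k)}(\alpha_k\eta_k)$ and $y_k:=g_{k+1}-\mathscr{T}^{(k)}(g_k)$.
Let $z_k\in T_{x_{k+1}}M$ be a substitute for $y_k$ with $s_k^\flat z_k>0$.
The directions of \cite{sakai} are $\eta_0=-g_0$ and
\begin{align}\label{eq:direction}
\begin{split}
\frac{\eta_{k+1}}{\gamma_k}={}&-g_{k+1}
+\left(\phi_k\frac{z_k^\flat g_{k+1}}{s_k^\flat z_k}-\left(\frac{1}{\gamma_k\tau_k}+\phi_k\frac{z_k^\flat z_k}{s_k^\flat z_k}\right)\frac{s_k^\flat g_{k+1}}{s_k^\flat z_k}\right)s_k\\
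&+\xi_k\left(\phi_k\frac{s_k^\flat g_{k+1}}{s_k^\flat z_k}+(1-\phi_k)\frac{z_k^\flat g_{k+1}}{z_k^\flat z_k}\right)z_k,
\end{split}
\end{align}
where $\gamma_k>0$ and $\tau_k>0$ are the sizing and spectral-scaling parameters, $\phi_k\geq0$, and $\xi_k\in[0,1]$.
For $\xi_k=1$, the values $\phi_k=0$ and $\phi_k=1$ give the memoryless DFP and BFGS directions.
We write
\begin{align*}
m_k:=\frac{s_k^\flat z_k}{\norm{s_k}^2},\qquad \delta_k:=1-\xi_k.
\end{align*}

Theorem 2 of \cite{sakai} gives $\liminf_k\norm{g_k}=0$ under Assumption \ref{asm:map}, Assumption \ref{asm:function} below, boundedness of $(\norm{g_k})$, and the following conditions, in which all constants are positive, $\overline{\xi}<1$, and $1<\overline{\phi}<2$:
\begin{align}\label{eq:old}
\begin{gathered}
m_k\geq\underline{\nu},\quad \norm{z_k}\leq\overline{\nu}\norm{s_k},\quad
\underline{\gamma}\leq\gamma_k\leq\overline{\gamma},\quad \tau_k\geq\underline{\tau},\quad \phi_k\leq\overline{\phi}^2,\\
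\xi_k\leq\overline{\xi}\ \text{ if }\phi_k\leq1,\qquad
\xi_k<\overline{\phi}/\sqrt{\phi_k}-1\ \text{ if }\phi_k>1.
\end{gathered}
\end{align}

\subsection{Algorithm with variable thresholds}
Our main theorem applies to general vectors $z_k$.
As a concrete choice, we use the Li--Fukushima regularization \cite{li} in the form of \cite{narushima,sakai}, but with a variable threshold.
Given $\nu_k\geq0$, put $\hat\nu_k:=\max\{\nu_k,(1-c_2)h_k\}$ and
\begin{align}\label{eq:z}
z_k:=\begin{cases}
y_k,&\text{if }s_k^\flat y_k\geq\hat\nu_k\norm{s_k}^2,\\[1mm]
y_k+\left(\max\left\{0,-\dfrac{s_k^\flat y_k}{\norm{s_k}^2}\right\}+\hat\nu_k\right)s_k,&\text{otherwise.}
\end{cases}
\end{align}
If $s_k\neq0$, then in both cases
\begin{align}\label{eq:z-property}
m_k\geq\max\{\nu_k,(1-c_2)h_k\}.
\end{align}
The term $(1-c_2)h_k$ only compensates for distortion by $\mathscr{T}^{(k)}$.
Indeed, if $\mathscr{T}^{(k)}$ is a linear isometry, then \eqref{eq:wolfe} gives
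\begin{align}\label{eq:isometry}
s_k^\flat y_k=\alpha_k\left(\ip{g_{k+1}}{\mathscr{T}^{(k)}(\eta_k)}-\ip{g_k}{\eta_k}\right)\geq(1-c_2)h_k\norm{s_k}^2.
\end{align}
In that case, and in particular in Euclidean space, \eqref{eq:z} is unchanged when $\hat\nu_k$ is replaced by $\nu_k$.

\begin{algorithm}
\caption{Modified memoryless spectral-scaling Broyden family with variable thresholds.\label{alg:main}}
\begin{algorithmic}[1]
\Require $x_0\in M$, a bounded sequence $(\nu_k)\subset[0,\infty)$, and rules for $\gamma_k,\tau_k,\phi_k,\xi_k$.
\State $\eta_0\gets-g_0$.
\For{$k=0,1,\dots$, while $g_k\neq0$}
\State Find $\alpha_k>0$ satisfying \eqref{eq:armijo} and \eqref{eq:wolfe}, and define $x_{k+1}$ by \eqref{eq:iterative}.
\State Form $z_k$ by \eqref{eq:z} and $\eta_{k+1}$ by \eqref{eq:direction}.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:analysis}
The assumption on $f$ is the one used in \cite{sakai}.

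\begin{assumption}\label{asm:function}
The function $f$ is smooth and bounded below, and there is $L>0$ such that
\begin{align*}
\lvert\mathrm{D}(f\circ R_x)(t\eta)[\eta]-\mathrm{D}(f\circ R_x)(0_x)[\eta]\rvert\leq Lt
\end{align*}
for all $x\in M$, all unit vectors $\eta\in T_xM$, and all $t\geq0$.
\end{assumption}

\begin{assumption}\label{asm:parameters}
There are $\underline{\gamma},\lambda,\Phi>0$ such that, for all $k$,
\begin{align*}
\gamma_k\geq\underline{\gamma},\quad \gamma_k\tau_k\geq\lambda,\quad 0\leq\phi_k\leq\Phi,\quad 0\leq\xi_k\leq1,\quad \phi_k(1-\xi_k)\leq4.
\end{align*}
\end{assumption}

\begin{assumption}\label{asm:pairs}
There is $\overline{\nu}>0$ such that $s_k^\flat z_k>0$ and $\norm{z_k}\leq\overline{\nu}\norm{s_k}$ for all $k$.
\end{assumption}

Assumption \ref{asm:pairs} implies $0<m_k\leq\overline{\nu}$, but it allows $m_k$ to tend to zero.

We begin with a quantitative form of Zoutendijk's theorem.
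The argument follows Sato \cite{sato}, with the added observation that the gradients are automatically bounded.

\begin{lemma}\label{lem:zoutendijk}
Suppose that Assumptions \ref{asm:map} and \ref{asm:function} and the Wolfe conditions hold, and that $\ip{g_k}{\eta_k}\leq-\kappa\norm{g_k}^2$ for all $k$, where $\kappa>0$.
Then $\norm{g_k}^2\leq2L\Delta$ and
\begin{align*}
h_k\leq H:=\max\left\{\frac1\kappa,\frac{L+2C\sqrt{2L\Delta}}{1-c_2}\right\}
\end{align*}
for all $k$. Consequently, $\sum_k\zeta_k^2\leq H\Delta/c_1$.
\end{lemma}
\begin{proof}
Integrating the inequality in Assumption \ref{asm:function} gives
$f(R_{x_k}(\eta))\leq f(x_k)+\ip{g_k}{\eta}+L\norm{\eta}^2/2$.
Taking $\eta=-g_k/L$ and using $f(x_k)\leq f(x_0)$, we get $\norm{g_k}^2\leq2L\Delta$.

The descent hypothesis implies $\kappa\norm{g_k}\leq\norm{\eta_k}$.
Hence, if $\alpha_k\geq1$, then $h_k\leq\norm{g_k}/\norm{\eta_k}\leq1/\kappa$.
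If $\alpha_k<1$, then \eqref{eq:wolfe} and the two assumptions give
\begin{align*}
-(1-c_2)\ip{g_k}{\eta_k}
&\leq\ip{g_{k+1}}{\mathscr{T}^{(k)}(\eta_k)-\mathrm{D}R_{x_k}(\alpha_k\eta_k)[\eta_k]}\\
&\quad+\mathrm{D}(f\circ R_{x_k})(\alpha_k\eta_k)[\eta_k]-\ip{g_k}{\eta_k}\\
&\leq\left(2C\sqrt{2L\Delta}+L\right)\alpha_k\norm{\eta_k}^2.
\end{align*}
Thus $h_k\leq H$ in both cases, and the last claim follows from \eqref{eq:basic}.
\end{proof}

Next we rewrite \eqref{eq:direction}.
Fix $k$, write $g=g_{k+1}$ and $\eta=\eta_{k+1}$, and drop the index $k$ from the other symbols.
Define
\begin{align}\label{eq:notation}
\begin{gathered}
u:=\frac{z}{\norm{z}},\qquad p:=\frac{\norm{z}}{s^\flat z}\,s,\qquad \rho:=\frac{s^\flat z}{\gamma\tau\norm{z}^2},\\
a:=\ip{u}{g},\qquad v:=\ip{p}{g},\qquad w:=v-a,\qquad Q:=-\frac{\ip{g}{\eta}}{\gamma}.
\end{gathered}
\end{align}
Then $\ip{p}{u}=1$ and $\rho\norm{p}^2=1/(\gamma\tau m)$, and \eqref{eq:direction} becomes
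\begin{align}\label{eq:decomposition}
-\frac{\eta}{\gamma}=(g-\xi au)+\phi w(p-\xi u)+\rho vp.
\end{align}
Taking the inner product with $g$ and completing the square, we obtain
\begin{align}
Q&=(\norm{g}^2-a^2)+\delta a^2+\phi\delta aw+\phi w^2+\rho v^2\label{eq:Q1}\\
&=(\norm{g}^2-a^2)+\phi\left(w+\frac{\delta a}{2}\right)^2+\delta\left(1-\frac{\phi\delta}{4}\right)a^2+\rho v^2.\label{eq:Q2}
\end{align}
These identities hold for all values of $\phi$ and $\xi$.
Under Assumption \ref{asm:parameters}, all four terms of \eqref{eq:Q2} are nonnegative.

For $\phi_k\leq1$, the first bound in the next proposition appears in the proof of \cite[Proposition 1]{sakai}, which follows \cite{nakayama}.
Identity \eqref{eq:Q2} extends it to the whole region.

\begin{proposition}\label{prop:descent}
Suppose that Assumption \ref{asm:parameters} holds and $s^\flat z>0$. Then
\begin{align*}
Q\geq\max\left\{\delta\left(1-\frac{\phi\delta}{4}\right),\ \frac{1}{(1+\gamma\tau m)\norm{p}^2}\right\}\norm{g}^2.
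\end{align*}
In particular, $\eta$ is a descent direction.
\end{proposition}
\begin{proof}
The first bound follows from \eqref{eq:Q2}, because $0\leq\delta(1-\phi\delta/4)\leq1$.
For the second, note that $p-u$ is orthogonal to $u$.
Hence $w=\ip{p-u}{g-au}$ and $w^2\leq(\norm{p}^2-1)(\norm{g}^2-a^2)$.
The Cauchy--Schwarz inequality and \eqref{eq:Q2} now give
\begin{align*}
a^2=(v-w)^2&\leq\left(\rho^{-1}+\norm{p}^2-1\right)\left(\rho v^2+\norm{g}^2-a^2\right)\\
&\leq\left(\rho^{-1}+\norm{p}^2-1\right)Q.
\end{align*}
Adding $\norm{g}^2-a^2\leq Q$ yields
$\norm{g}^2\leq(\rho^{-1}+\norm{p}^2)Q=(1+\gamma\tau m)\norm{p}^2Q$.
\end{proof}

The estimate of $\norm{\eta}$ in \cite{sakai} is of order $m^{-2}\norm{g}$.
We gain a factor of $m$ by comparing $\norm{\eta}$ with $Q$: the terms that make the direction long also increase the descent.
Put
\begin{align*}
K_1:=3+\sqrt{\Phi}+\frac{1}{\sqrt{\lambda\overline{\nu}}}.
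\end{align*}

\begin{proposition}\label{prop:angle}
Suppose that Assumptions \ref{asm:parameters} and \ref{asm:pairs} hold and that, at the index $k$, we have $Q\geq q\norm{g}^2$ with $q\in(0,1]$. Then
\begin{align}\label{eq:angle}
\zeta_{k+1}\geq\frac{q}{K_1\overline{\nu}}\,m_k\norm{g_{k+1}}.
\end{align}
If, in addition, $\phi_k\norm{z_k}^2\leq E\,s_k^\flat z_k$ for some $E\geq0$, then
\begin{align}\label{eq:angle2}
\zeta_{k+1}\geq\frac{q}{K_2}\sqrt{m_k}\,\norm{g_{k+1}},\qquad K_2:=\sqrt{\overline{\nu}}+2\sqrt{E}+\frac{1}{\sqrt\lambda}.
\end{align}
\end{proposition}
\begin{proof}
Since $\xi\in[0,1]$, we have $\norm{g-\xi au}\leq\norm{g}$ and $\norm{p-\xi u}\leq\norm{p}$.
From \eqref{eq:Q2},
\begin{align*}
\phi\lvert w\rvert\leq\sqrt{\phi Q}+\frac{\phi\delta}{2}\norm{g},\qquad
\rho\lvert v\rvert\norm{p}\leq\sqrt{\rho\norm{p}^2Q}\leq\sqrt{\frac{Q}{\lambda m}}.
\end{align*}
Both $\norm{g}$ and $\sqrt{Q}$ are at most $Q/(q\norm{g})$.
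Therefore \eqref{eq:decomposition} gives
\begin{align}\label{eq:length}
\frac{\norm{\eta}}{\gamma}\leq\left[1+\left(\sqrt\phi+\frac{\phi\delta}{2}\right)\norm{p}+\frac{1}{\sqrt{\lambda m}}\right]\frac{Q}{q\norm{g}}.
\end{align}
As $\phi\delta\leq4$, $m\leq\overline{\nu}$, and $\norm{p}\leq\overline{\nu}/m$, the bracket is at most $K_1\overline{\nu}/m$.
Since $\zeta_{k+1}=\gamma Q/\norm{\eta}$, this proves \eqref{eq:angle}.

Under the additional hypothesis, $\phi\norm{p}^2=\phi\norm{z}^2/(m\,s^\flat z)\leq E/m$.
Moreover, $\phi\delta/2\leq\sqrt{\phi}$, because $\phi\delta^2\leq4$.
The bracket in \eqref{eq:length} is then at most $K_2/\sqrt m$, which proves \eqref{eq:angle2}.
\end{proof}

We will use three alternative conditions, each required for all $k$.
\begin{itemize}
\item[(P1)] There is $q\in(0,1]$ such that $\delta_k(1-\phi_k\delta_k/4)\geq q$.
\item[(P2)] There are $\underline{\nu},\overline{\lambda}>0$ such that $m_k\geq\underline{\nu}$ and $\gamma_k\tau_k\leq\overline{\lambda}$.
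In this case we put $q:=\underline{\nu}^2/(\overline{\nu}^2(1+\overline{\lambda}\overline{\nu}))$.
\item[(P3)] There are $\chi\in(0,1]$ and $c_3>0$ such that $1-\xi_k+\xi_k\phi_k\geq\chi$ and $\lvert s_k^\flat g_{k+1}\rvert\leq c_3\zeta_k\norm{s_k}$.
\end{itemize}
For constant parameters, (P1) means $\xi<1$ and $\phi(1-\xi)<4$.
Conditions (P2) and (P3) cover the boundary of this region, except that (P3) omits the point $(\phi,\xi)=(0,1)$.
The last inequality in (P3) holds with $c_3=c_2$ if $\mathscr{T}^{(k)}$ is a linear isometry and the strong Wolfe conditions are used.

Under (P1) or (P2), Proposition \ref{prop:descent} gives $Q\geq q\norm{g}^2$ at every index. Hence
\begin{align}\label{eq:sufficient}
\ip{g_k}{\eta_k}\leq-\kappa\norm{g_k}^2\quad\text{for all }k,\qquad\kappa:=\min\{1,q\underline{\gamma}\}.
\end{align}
Under (P3), we do not claim sufficient descent.
We show instead that when it fails, the preceding direction must have had a large slope.

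\begin{proposition}\label{prop:twostep}
Suppose that Assumptions \ref{asm:parameters} and \ref{asm:pairs} and one of {\rm(P1)--(P3)} hold. Then
\begin{align}\label{eq:twostep}
\zeta_k+\zeta_{k+1}\geq\frac{b}{\overline{\nu}}\,m_k\norm{g_{k+1}}
\end{align}
for all $k$, where $b:=q/K_1$ under {\rm(P1)} or {\rm(P2)}, and $b:=\min\{\chi/(2K_1),\chi/(4\Phi c_3)\}$ under {\rm(P3)}.
\end{proposition}
\begin{proof}
Under (P1) or (P2), this follows from \eqref{eq:angle}.
Assume (P3). Substituting $w=v-a$ into \eqref{eq:Q1} gives
\begin{align*}
Q&=(\norm{g}^2-a^2)+(1-\xi+\xi\phi)a^2-\phi(2-\delta)av+(\phi+\rho)v^2\\
&\geq\chi\norm{g}^2-2\Phi\norm{g}\lvert v\rvert.
\end{align*}
If $\lvert v\rvert\leq\chi\norm{g}/(4\Phi)$, then $Q\geq\chi\norm{g}^2/2$, and \eqref{eq:angle} applies with $q=\chi/2$.
Otherwise,
\begin{align*}
c_3\zeta_k\geq\frac{\lvert s^\flat g\rvert}{\norm{s}}=\frac{\lvert v\rvert}{\norm{p}}\geq\frac{\chi}{4\Phi\overline{\nu}}\,m\norm{g}.
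\end{align*}
In both cases \eqref{eq:twostep} follows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{asm:map}--\ref{asm:pairs} hold.
Let $(x_k)$ be generated by \eqref{eq:iterative} and \eqref{eq:direction}, with step sizes satisfying the Wolfe conditions.
For $N\geq1$, put $G_N:=\min_{1\leq k\leq N}\norm{g_k}$.
\begin{itemize}
\item[\rm(i)] If {\rm(P1)} or {\rm(P2)} holds, then
\begin{align*}
\sum_{k=0}^\infty m_k^2\norm{g_{k+1}}^2\leq\frac{K_1^2\overline{\nu}^2H\Delta}{c_1q^2},
\end{align*}
where $H$ is given by Lemma \ref{lem:zoutendijk} and \eqref{eq:sufficient}.
Hence $\liminf_k\norm{g_k}=0$ if $\sum_km_k^2=\infty$.
If $\inf_km_k>0$, then $\sum_k\norm{g_k}^2<\infty$, and so $\lim_k\norm{g_k}=0$.
\item[\rm(ii)] Suppose that one of {\rm(P1)--(P3)} holds and that, for some $c_0>0$,
\begin{align}\label{eq:compatible}
m_k\geq c_0h_k\quad\text{for all }k.
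\end{align}
Then, for all $N\geq1$,
\begin{align}\label{eq:main}
\sum_{k=0}^{N-1}m_k\leq\overline{\nu}+\frac{4\overline{\nu}^2\Delta}{c_0c_1b^2G_N^2}.
\end{align}
Hence $\liminf_k\norm{g_k}=0$ if $\sum_km_k=\infty$.
\item[\rm(iii)] Suppose that {\rm(P1)} and \eqref{eq:compatible} hold and that $\phi_k\norm{z_k}^2\leq E\,s_k^\flat z_k$ for some $E\geq0$ and all $k$.
Then, for all $N\geq1$,
\begin{align*}
N\leq\log\frac{\overline{\nu}}{m_0}+\frac{K_2^2\Delta}{c_0c_1q^2G_N^2}.
\end{align*}
Hence $\liminf_k\norm{g_k}=0$.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition \ref{prop:descent}, every $\eta_k$ is a descent direction, so \eqref{eq:basic} holds.

(i) By \eqref{eq:sufficient}, Lemma \ref{lem:zoutendijk} applies.
Squaring \eqref{eq:angle}, summing over $k$, and using $\sum_k\zeta_k^2\leq H\Delta/c_1$ gives the claim.

(ii) Let $S_N:=\sum_{k=0}^{N-1}m_k$.
From \eqref{eq:compatible} and $m_N\leq\overline{\nu}$, we have $\sum_{k=0}^Nh_k\leq(S_N+\overline{\nu})/c_0$.
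Sum \eqref{eq:twostep} over $0\leq k\leq N-1$ and apply \eqref{eq:basic} and the Cauchy--Schwarz inequality:
\begin{align*}
\frac{b}{\overline{\nu}}G_NS_N\leq2\sum_{k=0}^N\zeta_k=2\sum_{k=0}^N\sqrt{d_kh_k}
\leq2\sqrt{\frac{\Delta(S_N+\overline{\nu})}{c_0c_1}}.
\end{align*}
Thus $S_N^2\leq X(S_N+\overline{\nu})$, where $X:=4\overline{\nu}^2\Delta/(c_0c_1b^2G_N^2)$.
If $S_N>X+\overline{\nu}$, then $S_N^2>XS_N+\overline{\nu}S_N>X(S_N+\overline{\nu})$, which is impossible.
This proves \eqref{eq:main}.
If $S_N\to\infty$, then $G_N\to0$. Since no $g_k$ vanishes, this means $\liminf_k\norm{g_k}=0$.

(iii) For $0\leq k\leq N-1$, relations \eqref{eq:basic}, \eqref{eq:compatible}, and \eqref{eq:angle2} give
\begin{align*}
d_{k+1}=\frac{\zeta_{k+1}^2}{h_{k+1}}\geq\frac{c_0q^2G_N^2}{K_2^2}\,\frac{m_k}{m_{k+1}}
\geq\frac{c_0q^2G_N^2}{K_2^2}\left(1+\log\frac{m_k}{m_{k+1}}\right).
\end{align*}
The logarithms telescope when we sum over $k$, and the claim follows from $\sum_kd_k\leq\Delta/c_1$ and $m_N\leq\overline{\nu}$.
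\end{proof}

Part (i) contains \cite[Theorem 2]{sakai}.
Indeed, \eqref{eq:old} implies Assumptions \ref{asm:parameters} and \ref{asm:pairs}, the bound $\inf_km_k>0$, and (P1) with
\begin{align*}
q=\min\left\{\tfrac34(1-\overline{\xi}),\ (2-\overline{\phi})\left(1-\tfrac14\overline{\phi}^2\right)\right\}.
\end{align*}
Neither $\overline{\gamma}$ nor a bound on the gradients is needed.

Condition \eqref{eq:compatible} is the Riemannian counterpart of \eqref{eq:isometry}, an inequality that has been standard in quasi-Newton theory since the work of Powell \cite{powell76}.
It is what lowers the exponent of $m_k$ from two to one.
A small $m_k$ may spoil the next direction, but by \eqref{eq:compatible} it also certifies that the current step was long relative to the slope.

\begin{corollary}\label{cor:algorithm}
Let $(x_k)$ be generated by Algorithm \ref{alg:main} under Assumptions \ref{asm:map}--\ref{asm:parameters}.
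Suppose that $s_k\neq0$ and $\norm{y_k}\leq L_y\norm{s_k}$ for some $L_y>0$ and all $k$, and that one of the following holds:
\begin{itemize}
\item[\rm(a)] condition {\rm(P1)};
\item[\rm(b)] the maps $\mathscr{T}^{(k)}$ are linear isometries, the steps satisfy the strong Wolfe conditions, and $\inf_k(1-\xi_k+\xi_k\phi_k)>0$.
\end{itemize}
If $\sum_k\nu_k=\infty$, then $\liminf_k\norm{g_k}=0$ and $G_N^2=O\bigl(1/\sum_{k<N}\nu_k\bigr)$.
\end{corollary}
\begin{proof}
By induction, \eqref{eq:z-property} and Proposition \ref{prop:descent} show that every $\eta_k$ is a descent direction and every $m_k$ is positive.
Moreover, $m_k\geq\nu_k$, and \eqref{eq:compatible} holds with $c_0=1-c_2$.
It remains to check Assumption \ref{asm:pairs}.
By \eqref{eq:z}, $\norm{z_k}\leq(2L_y+\hat\nu_k)\norm{s_k}$.

In case (a), the first bound of Proposition \ref{prop:descent} gives \eqref{eq:sufficient} without using Assumption \ref{asm:pairs}.
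So $h_k\leq H$ by Lemma \ref{lem:zoutendijk}, and we may take $\overline{\nu}=2L_y+\max\{\sup_k\nu_k,H\}$.
In case (b), (P3) holds, and by \eqref{eq:isometry} we may take $\overline{\nu}=2L_y+\sup_k\nu_k$.
The result now follows from \eqref{eq:main}.
\end{proof}

The hypothesis on $y_k$ serves only to verify $\norm{z_k}\leq\overline{\nu}\norm{s_k}$, which \cite{sakai} assumes directly.
In case (a), Theorem \ref{thm:main}(iii) also shows that one can take $\nu_k=0$ if $\phi_k=0$, or more generally if $\phi_k$ is capped at $E\,s_k^\flat z_k/\norm{z_k}^2$.
The next section shows that this is impossible for every fixed $\phi>0$.

\section{Counterexamples and lower bounds}\label{sec:lower}
In this section, $M=\mathbb{R}^n$, $R_x(\eta)=x+\eta$, and $\mathscr{T}^{(k)}=\mathrm{id}$.
We fix $\phi_k=\phi>0$, $\xi_k=\xi\in[0,1]$, constants $0<c_1<c_2<1$, and any rule for $\gamma_k$ and $\tau_k$ with $\gamma_k\geq\underline{\gamma}>0$ and $\gamma_k\tau_k\geq\lambda>0$.
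We call $f$ \emph{admissible} if it is smooth, is bounded below, and has a Lipschitz gradient.
For such a function, Assumptions \ref{asm:map} and \ref{asm:function} hold.

\subsection{A planar construction}
As in \cite{powell84,dai,diao}, we first prescribe the iterates and gradients and then interpolate a function.
Like Diao's orbit \cite{diao}, ours consists of unit steps in the plane, has each new gradient orthogonal to the last step, and escapes to infinity.
In \cite{diao}, the turning angles are halved at every step, so the curvatures $m_k$ decay geometrically.
We need curvatures that dominate an arbitrary summable sequence, for every $\phi>0$ and $\xi$.
We obtain them by using the gradient norm as a control over blocks of two steps.

Put $\beta:=\xi(1-\phi)$. Then $\beta<1$ and $\phi+\beta>0$, so
\begin{align*}
\Upsilon(\psi):=\arctan\left(\frac{1-\beta\cos^2\psi}{\phi+\beta\sin^2\psi}\tan\psi\right)
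\end{align*}
is a continuous map of $(0,\pi/2)$ into itself.
As $\psi\to0$, we have $\Upsilon(\psi)/\psi\to A:=(1-\beta)/\phi>0$.

Write $e_k:=\eta_k/\norm{\eta_k}$ and $n_k:=g_k/\norm{g_k}$.
Suppose that $n_k\perp e_{k-1}$ and that $z_{k-1}$ is a positive multiple of $\sin\psi\,e_{k-1}+\cos\psi\,n_k$, where $\psi\in(0,\pi/2)$.
Then \eqref{eq:direction} gives
\begin{align*}
\frac{\eta_k}{\gamma_{k-1}\norm{g_k}}=\cot\psi\,(\phi+\beta\sin^2\psi)\,e_{k-1}-(1-\beta\cos^2\psi)\,n_k.
\end{align*}
Therefore, whatever the values of $\gamma_{k-1}$ and $\tau_{k-1}$,
\begin{align}\label{eq:turn}
e_k=\cos\theta_k\,e_{k-1}-\sin\theta_k\,n_k,\qquad\theta_k=\Upsilon(\psi).
\end{align}
Define $n_k':=\sin\theta_k\,e_{k-1}+\cos\theta_k\,n_k$.
The frame $(e_k,n_k')$ is orthonormal and has the same orientation as $(e_{k-1},n_k)$, and
\begin{align}\label{eq:frame}
g_k=\norm{g_k}\left(-\sin\theta_k\,e_k+\cos\theta_k\,n_k'\right).
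\end{align}

\begin{lemma}\label{lem:orbit}
There are positive constants $t_*$, $G_*$, $B$, and $L_0$, depending only on $\phi$ and $\xi$, with the following property.
Let $(t_j)_{j\geq0}\subset(0,t_*]$ satisfy $t_0=t_*$ and $1/2\leq t_{j+1}/t_j\leq2$, and suppose that either
\begin{itemize}
\item[\rm(a)] $\sum_jt_j\leq3t_*$ and $N=\infty$, or
\item[\rm(b)] $t_j=2^{-\min\{j,J\}}t_*$ for some integer $J\geq0$, and $1\leq N<\infty$.
\end{itemize}
Then there are a smooth function $F:\mathbb{R}^2\to\mathbb{R}$ with $L_0$-Lipschitz gradient and a run of $N$ strong Wolfe steps of the method \eqref{eq:direction} on $F$, with $z_k=y_k$, such that
\begin{gather*}
\norm{g_k}\geq G_*\quad(k\leq N),\qquad m_k\geq t_{\lfloor k/2\rfloor}/B\quad(k<N),\\
F(x_0)-\inf F\leq B\Bigl(1+\sum_{k<N}t_{\lfloor k/2\rfloor}\Bigr).
\end{gather*}
For any $\Lambda,\ell>0$, the points $\ell x_k$ form such a run on $\Lambda\ell^2F(\cdot/\ell)$, with gradients $\Lambda\ell g_k$ and curvatures $\Lambda m_k$.
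\end{lemma}
\begin{proof}
\emph{Step 1: a block of two steps.}
Suppose that \eqref{eq:turn} holds at the index $k$, with $\norm{g_k}=1$ and $\theta_k=t$.
For $r>1$, prescribe $g_{k+1}:=rn_k'$.
By \eqref{eq:frame}, $y_k=\sin t\,e_k+(r-\cos t)\,n_{k+1}$.
So \eqref{eq:turn} holds at the index $k+1$, with
\begin{align*}
\theta_{k+1}=U(t,r):=\Upsilon\left(\arctan\frac{\sin t}{r-\cos t}\right).
\end{align*}
Next prescribe $g_{k+2}:=-n_{k+1}'$.
Then $y_{k+1}=r\sin\theta_{k+1}\,e_{k+1}+(1+r\cos\theta_{k+1})\,n_{k+2}$.
So \eqref{eq:turn} holds at the index $k+2$, with $\norm{g_{k+2}}=1$ and
\begin{align*}
\theta_{k+2}=V(t,r):=\Upsilon\left(\arctan\frac{r\sin U(t,r)}{1+r\cos U(t,r)}\right).
\end{align*}
As $t\to0$, uniformly for $r$ in compact subsets of $(1,\infty)$,
\begin{align*}
\frac{U(t,r)}{t}\to\frac{A}{r-1},\qquad\frac{V(t,r)}{t}\to\frac{A^2r}{r^2-1}.
\end{align*}
The second limit decreases from $\infty$ to $0$ on $(1,\infty)$.
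Let $r_-<r_+$ be the points at which it equals $4$ and $1/4$.
Then there are $\overline{t}>0$ and $B_1\geq1$ such that, for $0<t\leq\overline{t}$ and $r\in[r_-,r_+]$,
\begin{align*}
V(t,r_-)>2t,\qquad V(t,r_+)<t/2,\qquad t/B_1\leq U(t,r)\leq B_1t.
\end{align*}
By the intermediate value theorem, for each $t'\in[t/2,2t]$ the equation $V(t,r)=t'$ has a solution in $[r_-,r_+]$.
Let $r(t,t')$ be the smallest one.

\emph{Step 2: the orbit.}
Choose $G_*\in(0,1]$ so small that $t_*:=\Upsilon(\arctan G_*)$ satisfies $t_*\leq\overline{t}$ and $3(1+B_1)t_*\leq\pi/3$.
Set $x_0=0$, $e_0=(1,0)$, $g_0=-G_*e_0$, and $g_1=(0,1)$.
Then $y_0=G_*e_0+n_1$, so $\theta_1=t_*=t_0$.
At each index $k=2j+1$, apply Step 1 with $r=r_j:=r(t_j,t_{j+1})$, and put $x_{k+1}:=x_k+e_k$ for all $k$.
This gives
\begin{align*}
\theta_{2j+1}=t_j,\qquad\theta_{2j+2}=U(t_j,r_j),\qquad G_*\leq\norm{g_k}\leq r_+.
\end{align*}
Since $s_k=e_k\perp g_{k+1}$, we have $m_k=d_k=-\ip{g_k}{e_k}$, and
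\begin{align*}
d_0=G_*,\qquad d_{2j+1}=\sin t_j,\qquad d_{2j+2}=r_j\sin U(t_j,r_j).
\end{align*}
Consecutive $t_j$ differ by a factor of at most two.
Hence there is $B\geq r_+$, depending only on $\phi$ and $\xi$, such that
\begin{align}\label{eq:dk}
t_{\lfloor k/2\rfloor}/B\leq d_k\leq B\,t_{\lfloor k/2\rfloor}\quad\text{for all }k.
\end{align}

\emph{Step 3: separation of the iterates.}
We claim that the angle between $e_k$ and $e_0$ never exceeds $\pi/3$.
In case (a), it is at most $\sum_k\theta_k\leq(1+B_1)\sum_jt_j\leq\pi/3$.

In case (b), note that $n_{2j+2}=n'_{2j+1}$ and $n_{2j+3}=-n'_{2j+2}$.
Thus the turns $\theta_{2j+1}$ and $\theta_{2j+2}$ of the $j$th block have the same sense, and this sense alternates with $j$.
All blocks with $j\geq J$ have the same two angles, so they cancel in pairs.
The angle is therefore at most $(1+B_1)\sum_{j\leq J}t_j\leq\pi/3$.

It follows that the first coordinates of the iterates satisfy $x_{k+1}^{(1)}-x_k^{(1)}\geq1/2$.

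\emph{Step 4: interpolation.}
Fix a smooth function $\Psi:\mathbb{R}\to[0,1]$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[3/8,\infty)$.
Fix a smooth function $W:\mathbb{R}^2\to[0,1]$ that equals $1$ near the origin and vanishes outside the disk of radius $1/8$.
Define
\begin{align*}
F(x):=\sum_{0\leq k<N}d_k\Psi\bigl(x^{(1)}-x_k^{(1)}\bigr)+\sum_{0\leq k\leq N}W(x-x_k)\ip{g_k}{x-x_k}.
\end{align*}
We have $\sum_{k<N}d_k<\infty$ by \eqref{eq:dk}.
On a bounded set, all but finitely many terms of the first sum are constant and all but finitely many terms of the second vanish.
Hence $F$ is smooth.

By Step 3, within each sum the derivatives of different terms have disjoint supports.
Since $d_k\leq\norm{g_k}\leq r_+$, the Hessian of $F$ is bounded by a constant $L_0$ that depends only on $r_+$, $\Psi$, and $W$.
Step 3 also gives
\begin{align*}
F(x_i)=\sum_{i\leq k<N}d_k,\qquad\nabla F(x_i)=g_i\qquad(i\leq N).
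\end{align*}
Thus $F(x_{k+1})=F(x_k)-d_k$ and $\ip{g_{k+1}}{\eta_k}=0$ for $k<N$.
So the steps $\alpha_k=1/\norm{\eta_k}$ satisfy the strong Wolfe conditions, whatever $c_1$ and $c_2$ are.
The bound on $F(x_0)-\inf F$ follows from \eqref{eq:dk} and $F\geq-r_+/8$.

Finally, rescaling preserves the Wolfe conditions and all angles.
By \eqref{eq:turn}, it also preserves the directions $e_k$.
\end{proof}

\subsection{Necessary and sufficient conditions}

\begin{theorem}\label{thm:iff}
Let $\phi>0$ and $\xi\in[0,1]$, and let $(\nu_k)\subset[0,\infty)$ be bounded.
The following are equivalent.
\begin{itemize}
\item[\rm(a)] For every $n$ and every admissible $f:\mathbb{R}^n\to\mathbb{R}$, every run of Algorithm \ref{alg:main} with strong Wolfe steps either reaches a stationary point or continues indefinitely with $\liminf_k\norm{g_k}=0$.
\item[\rm(b)] $\phi(1-\xi)\leq4$ and $\sum_k\nu_k=\infty$.
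\end{itemize}
More precisely, if $\sum_k\nu_k<\infty$, then there is a run on an admissible function on $\mathbb{R}^2$ with $\inf_k\norm{g_k}>0$.
If $\phi(1-\xi)>4$, then there is one in which $\eta_2$ is an ascent direction and no $\alpha_2>0$ satisfies \eqref{eq:armijo}.
\end{theorem}
\begin{proof}
Assume (b).
By \eqref{eq:z-property} and Proposition \ref{prop:descent}, all directions are descent directions, so strong Wolfe steps exist \cite[Lemma 3.1]{nocedal}.
Since $1-\xi+\xi\phi>0$, Corollary \ref{cor:algorithm}(b) gives (a).
For the converse, we prove the last two assertions.

\emph{The case $\sum_k\nu_k<\infty$.}
Choose $\Lambda>3B\sum_k\nu_k/t_*$ and define
\begin{align*}
t_j:=\max\left\{2^{-j}t_*,\ \frac{B}{\Lambda}\sum_{i\geq0}2^{-\lvert i-j\rvert}(\nu_{2i}+\nu_{2i+1})\right\}.
\end{align*}
The second entries sum over $j$ to at most $3B\sum_k\nu_k/\Lambda\leq t_*$.
Hence $t_0=t_*$, $t_j\leq t_*$, and $\sum_jt_j\leq3t_*$.
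Each entry changes by a factor of at most two from $j$ to $j+1$, and so does $t_j$.

Apply Lemma \ref{lem:orbit}(a) and take $f=\Lambda F$.
Along the run,
\begin{align*}
\frac{s_k^\flat y_k}{\norm{s_k}^2}\geq\frac{\Lambda t_{\lfloor k/2\rfloor}}{B}\geq\nu_k.
\end{align*}
Together with \eqref{eq:isometry}, this shows that \eqref{eq:z} always returns $z_k=y_k$.
The run is thus a run of Algorithm \ref{alg:main}, and $\norm{g_k}\geq\Lambda G_*$ for all $k$.

\emph{The case $\phi\delta>4$, where $\delta=1-\xi$.}
Put $\sigma:=c_2/(1+c_2)<1/2$ and $r:=\sigma/(1-\delta/2-\sigma)>0$, so that $\sigma(1+r)=(1-\delta/2)r$.
For small $G>0$, let $\theta:=\Upsilon(\arctan G)$, and choose $\ell\in(0,1]$ with $\ell\nu_0\leq G$ and $\ell\nu_1\leq\sin\theta$.
Prescribe
\begin{align*}
x_0=0,\qquad e_0=(1,0),\qquad g_0=-Ge_0,\qquad x_1=\ell e_0,\qquad g_1=(0,1).
\end{align*}
Then $z_0=y_0$, and \eqref{eq:turn} holds with $\theta_1=\theta$.
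Next prescribe
\begin{align*}
x_2=x_1+\ell e_1,\qquad g_2=c_2\sin\theta\,e_1-r\cos\theta\,n_1'.
\end{align*}
By \eqref{eq:frame}, $y_1=(1+c_2)\sin\theta\,e_1-(1+r)\cos\theta\,n_1'$, and hence $z_1=y_1$.
Both steps satisfy $\lvert\ip{g_{k+1}}{e_k}\rvert\leq c_2\lvert\ip{g_k}{e_k}\rvert$.

Consider the quantities \eqref{eq:notation} for $k=1$.
As $G\to0$, we have $\theta\to0$ and
\begin{align*}
\norm{g_2}\to r,\qquad a\to r,\qquad v=\sigma\norm{y_1}\to\left(1-\frac\delta2\right)r,\qquad w\to-\frac{\delta r}{2}.
\end{align*}
Also $\rho\leq2\sin\theta/(\lambda\norm{y_1}^2)\to0$, and $p=\norm{p}e_1$ with $\norm{p}\to\infty$.
By \eqref{eq:Q2},
\begin{align*}
Q\to\delta\left(1-\frac{\phi\delta}{4}\right)r^2<0.
\end{align*}
In \eqref{eq:decomposition}, the coefficient of $p$ is $\phi w+\rho v\to-\phi\delta r/2<0$, and the remaining terms are bounded.
We can therefore fix $G$ so that $\ip{g_2}{\eta_2}>0$ and $\ip{\eta_2}{e_1}>0$.

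The ray $\{x_2+\alpha\eta_2:\alpha\geq0\}$ then lies in the closed half-plane $\{x:\ip{x-x_2}{e_1}\geq0\}$, which contains neither $x_0$ nor $x_1$.
Start from the function $\ip{g_2}{x-x_2}+\norm{x-x_2}^2/2$ and modify it smoothly in two small disjoint disks around $x_0$ and $x_1$ that miss the half-plane.
We can do this so that the resulting function $f$ satisfies
\begin{align*}
\nabla f(x_k)=g_k,\qquad f(x_{k+1})=f(x_k)+\ip{g_k}{s_k}\qquad(k=0,1).
\end{align*}
Then $f$ is admissible, and the first two steps satisfy the strong Wolfe conditions.
For every $\alpha>0$, however,
$f(x_2+\alpha\eta_2)-f(x_2)>\alpha\ip{g_2}{\eta_2}>c_1\alpha\ip{g_2}{\eta_2}$.
\end{proof}

The exponent two in Theorem \ref{thm:main}(i) is also optimal when $z_k$ is restricted only by Assumption \ref{asm:pairs}.
Thus \eqref{eq:compatible} cannot be dropped from part (ii).

\begin{proposition}\label{prop:square}
Let $\phi>0$, $\xi\in[0,1]$, $c_1\leq1/2$, and $\sum_k\nu_k^2<\infty$.
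For $f(x)=\frac12(x^{(1)})^2+(x^{(2)})^2$, there is a run of \eqref{eq:direction} with strong Wolfe steps in which Assumption \ref{asm:pairs} holds, $m_k\geq\nu_k$ for all $k$, and $\inf_k\norm{g_k}>0$.
\end{proposition}
\begin{proof}
Start at $x_0=(1,1)$ and use exact line searches, which satisfy the strong Wolfe conditions because $c_1\leq1/2$.
Then $f(x_1)>0$.
Define $\psi_k\in(0,\pi/2)$ by $\sin\psi_k=(\nu_k+2^{-k})/\overline{\nu}$, where $\overline{\nu}$ is so large that this is possible and $\Upsilon(\psi_k)\leq1/2$ for all $k$.
Take
\begin{align*}
z_k:=\overline{\nu}\norm{s_k}(\sin\psi_k\,e_k+\cos\psi_k\,n_{k+1}).
\end{align*}
Then $m_k>\nu_k$, and \eqref{eq:turn} gives $\theta_{k+1}=\Upsilon(\psi_k)$, so $\sum_k\theta_k^2<\infty$.
The Hessian of $f$ is at least the identity, and $2f\leq\norm{\nabla f}^2\leq4f$.
Hence, for $k\geq1$,
\begin{align*}
f(x_{k+1})\geq f(x_k)-\tfrac12\norm{g_k}^2\sin^2\theta_k\geq(1-2\theta_k^2)f(x_k).
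\end{align*}
By induction no gradient vanishes, and $\norm{g_k}^2\geq2f(x_1)\prod_{i\geq1}(1-2\theta_i^2)>0$ for all $k$.
\end{proof}

\subsection{Worst-case complexity}

\begin{theorem}\label{thm:complexity}
Let $\phi>0$, $\xi\in[0,1]$, and $\phi(1-\xi)\leq4$.
There are positive constants $c\leq1$, $C_1$, and $C_2$, depending only on $\phi$, $\xi$, $c_1$, and $c_2$, with the following property.
Let $L\geq1/\lambda$, $0<\nu\leq cL$, and $\varepsilon,\Delta>0$ with $L\Delta/\varepsilon^2\geq2C_1$.
Consider all runs of Algorithm \ref{alg:main} with $\nu_k=\nu$ and strong Wolfe steps, on all smooth functions with $L$-Lipschitz gradient and $f(x_0)-\inf f\leq\Delta$.
Let $N_*$ be the largest $N$ such that one of these runs has $\norm{g_k}\geq\varepsilon$ for all $k\leq N$. Then
\begin{align*}
\left\lfloor\frac{L^2\Delta}{2C_1\nu\varepsilon^2}\right\rfloor\leq N_*\leq C_2\frac{L^2\Delta}{\nu\varepsilon^2}.
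\end{align*}
The lower bound holds already for functions on $\mathbb{R}^2$.
\end{theorem}
\begin{proof}
For the upper bound, we argue as in Corollary \ref{cor:algorithm}(b).
Inequality \eqref{eq:main} holds with $\overline{\nu}=3L$, $c_0=1-c_2$, $c_3=c_2$, $\Phi=\phi$, and $\chi=\min\{1,1-\xi+\xi\phi\}$.
Since $\lambda L\geq1$, we have $K_1\leq4+\sqrt\phi$, so $b$ has a positive lower bound depending only on $\phi$, $\xi$, and $c_2$.
If $G_N\geq\varepsilon$, then
\begin{align*}
N\nu\leq3L+\frac{36L^2\Delta}{c_0c_1b^2\varepsilon^2}.
\end{align*}
The term $3L$ is absorbed by using $L\leq L^2\Delta/(2C_1\varepsilon^2)$.

For the lower bound, put $c:=\min\{1,t_*/(BL_0)\}$, $\Lambda:=L/L_0$, and $\ell:=\varepsilon/(\Lambda G_*)$.
Since $B\nu/\Lambda\leq t_*$, there is an integer $J\geq0$ with
\begin{align*}
\frac{B\nu}{\Lambda}\leq2^{-J}t_*<\frac{2B\nu}{\Lambda}.
\end{align*}
For $N\geq1$, apply Lemma \ref{lem:orbit}(b) and set $f:=\Lambda\ell^2F(\cdot/\ell)$.
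The gradient of $f$ is $L$-Lipschitz, and the rescaled run has $\norm{g_k}\geq\varepsilon$ for $k\leq N$.
Its curvatures are at least $\Lambda t_J/B\geq\nu$, so it is a run of Algorithm \ref{alg:main}.
Moreover,
\begin{align*}
f(x_0)-\inf f\leq\frac{\varepsilon^2B}{\Lambda G_*^2}\left(1+4t_*+\frac{2NB\nu}{\Lambda}\right)
\leq C_1\left(\frac{\varepsilon^2}{L}+\frac{N\nu\varepsilon^2}{L^2}\right),
\end{align*}
where $C_1$ depends only on $\phi$ and $\xi$.
For $N=\lfloor L^2\Delta/(2C_1\nu\varepsilon^2)\rfloor\geq1$, each of the last two terms contributes at most $\Delta/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We extended the convergence theorem of Sakai and Iiduka to the parameter region $\phi(1-\xi)\leq4$ and to non-summable regularization thresholds.
For fixed $\phi>0$, both conditions are necessary, and the resulting iteration bound for a constant threshold is optimal up to a constant factor.

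Two questions remain.
First, our counterexample for summable thresholds has unbounded iterates, which the assumptions of \cite{sakai} permit; we do not know whether less regularization suffices when the level sets are compact.
Second, on the boundary of the parameter region, our result for vanishing thresholds uses a condition of strong Wolfe type and omits the DFP point $(\phi,\xi)=(0,1)$.
We have not determined the exact requirement on the thresholds at that point, or on the boundary under the weak Wolfe conditions.

\end{document}
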